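# RANDOM RESHUFFLING WITH NONCONVEX COMPONENTS: HIGHER-ORDER SMOOTHNESS AND A PHASE TRANSITION AT κ/p EPOCHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a strongly convex average of $n$ smooth nonconvex functions, Random Reshuffling (RR) can need about $\kappa$ epochs to make progress, where $\kappa$ is the condition number. With-replacement SGD needs only $\kappa^2/n$. We show that the higher derivatives of the components govern this gap. Suppose that the component gradients have $p$ derivatives obeying Cauchy-type bounds with radius $R$, and let $\Gamma\le n$ be the length scale of the problem divided by $R$. In every dimension, constant-stepsize RR attains the SGD rate with high probability after
$$\max\big\{\kappa^2/n,\ \ \kappa/p,\ \ \kappa\sqrt{\Gamma/n},\ \ (\kappa^2\kappa_F\Gamma/n)^{1/3}\big\}$$
epochs, up to logarithmic factors. Here $\kappa_F\in[1,\kappa]$ measures how far the average is from quadratic. The second term is necessary, and so is the third when $\Gamma\ge1$. These lower bounds use exponential dimension and sufficiently large noise at the optimum, and they hold for every constant stepsize and every sequence of permutations. We do not know whether the fourth term is necessary. When $\Gamma$ and $\kappa_F$ are of order one, RR with analytic components improves on the SGD rate by a factor $\min\{K,nK/\kappa^2\}$ after $K$ epochs, up to logarithms. With only $p$ derivatives it can lose by the same factor until $K\approx\kappa/p$.

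## 1 INTRODUCTION

Consider the problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where each $f_i$ is $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa:=L/\mu$. A stochastic gradient method with constant stepsize iterates
$$x_{\tau+1}=x_\tau-\eta\nabla f_{i_{\tau+1}}(x_\tau),\qquad \tau=0,\dots,T-1.\tag{2}$$
With-replacement SGD picks the indices independently and uniformly. Random Reshuffling (RR) splits the $T=nK$ steps into $K$ epochs and uses an independent uniform permutation of $[n]$ in each.

If the components are convex, the worst-case rate of RR is never worse than that of SGD (Z. Liu, 2026; Anonymous, 2027). Anonymous (2027) showed that this fails for nonconvex components. SGD converges once $K\gtrsim\kappa^2/n$, but RR can keep its initial error until $K\approx\kappa$. In their example, the iterate records which components have been used in the current epoch. The unused components then push it away from the optimum at an exponential rate.

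This example is built from compactly supported bump functions, whereas many losses used in practice are analytic. It is therefore natural to ask how much regularity RR needs in order to compete with SGD. Existing upper bounds do not answer this. For smooth nonconvex components they require $\eta\lesssim1/(nL)$, and hence $K\gtrsim\kappa$, even when the components are quadratic.

### 1.1 Summary of Contributions

We assume that the component gradients have $p$ controlled derivatives with radius $R$ (Assumption 2.2). The case $p=\infty$ describes analytic components. The parameters $\Gamma$ and $\kappa_F$ are defined in Section 2, and this summary ignores logarithmic factors.

- **Upper bound.** In any dimension, RR attains the SGD rate with high probability once $K$ exceeds $\kappa^2/n$ and the two quantities
$$K_{\rm reg}:=\max\{\kappa/p,\ \kappa\sqrt{\Gamma/n}\},\qquad K_F:=(\kappa^2\kappa_F\Gamma/n)^{1/3}$$
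(Theorem 3.1). The admissible stepsizes can be as large as $1/(L\sqrt n)$.
- **Lower bound.** Suppose $n$ is even, $\Gamma\ge1$, and the noise at the optimum is at least $L$ times the initial distance. For $K$ below $K_{\rm reg}$, there is an instance of exponential dimension on which RR either keeps a constant fraction of its initial error or does no better than the one-epoch SGD rate (Theorem 4.1). The part $\kappa/p$ holds for $\Gamma<1$ too. So no fixed number of derivatives, and in particular no polynomial bound on the Lipschitz constant of the Hessians, removes the barrier at $\kappa$ epochs.
- **Phase transition.** The two thresholds agree whenever $K_{\rm reg}$ dominates $\kappa^2/n$ and $K_F$. For $\Gamma=\kappa_F=1$, RR passes at $K\approx\kappa/p$ from losing to SGD by a factor $\min\{K,T/\kappa^2\}$ to winning by that factor (Corollary 4.2).

## 2 PROBLEM SETUP AND RELATED WORK

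Write $g_i:=\nabla f_i$ and $g:=\nabla F$. For a map $h$, $\nabla^mh$ is its $m$-th derivative, measured in the multilinear operator norm. The letters $C$ and $c$ denote sufficiently large and sufficiently small universal constants. The symbols $\lesssim,\gtrsim,\approx$ hide logarithmic factors and appear only in the discussion.

**Assumption 2.1 (Common assumption).** Every $g_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex with minimizer $x^*$. For given $D,G>0$, we have $\|x_0-x^*\|\le D$ and $\max_i\|g_i(x^*)\|\le G$.

**Assumption 2.2 (Higher-order smoothness).** Let $p\in\{2,3,\dots\}\cup\{\infty\}$, $R>0$ and $L_F\in[\mu,L]$. Every $g_i$ is $C^p$. For all $x$ and all integers $2\le m\le p$,
$$\|\nabla^mg_i(x)\|\le m!\,L\,R^{1-m},\qquad\|\nabla^mg(x)\|\le m!\,L_F\,R^{1-m}.$$

With $L_F=L$, the second inequality follows from the first. If $F$ is quadratic, one may take $L_F=\mu$ however nonlinear the components are.

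By Cauchy's estimates, Assumption 2.2 holds with $p=\infty$ and $L_F=L$ if each $g_i$ has an $L$-Lipschitz holomorphic extension to $\{\|\operatorname{Im}x\|<R\}$. For example, sigmoid and Cauchy losses of linear predictors with unit-norm features have a radius that does not depend on $d$.

Set
$$\Gamma:=\frac{D+G/L}{R},\qquad\kappa_F:=\frac{L_F}\mu.$$
**We assume $\Gamma\le n$ throughout.** At $\Gamma=n$ we already have $K_{\rm reg}=\kappa$, the threshold that holds without Assumption 2.2.

### 2.1 Related Work

**With component convexity.** Nagaraj et al. (2019) bound the sampling bias of RR by coupling runs with nearby permutations. Such couplings lead to guarantees for stepsizes of order $1/L$, up to logarithms (Z. Liu, 2026; Chen & Zhang, 2026; Anonymous, 2027). They use the fact that a gradient step on a convex component is nonexpansive. For convex quadratics, X. Liu (2026) compares the expected update operators of RR and SGD up to stepsize $1/(L\sqrt n)$.

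**Without component convexity.** The closest work is Anonymous (2027), which identifies the threshold $\max\{\kappa,\kappa^2/n\}$ for components that are merely smooth. Extra regularity has so far been used to improve the eventual rate, without lowering this threshold. Ahn et al. (2020) treat quadratic components for $K\gtrsim\kappa\max\{1,\sqrt{\kappa/n}\}$. Li (2026) treats averages with a Lipschitz Hessian for $K\gtrsim\kappa^2$. For nonsmooth losses, Koren et al. (2022) exhibit failures of sampling without replacement. Emmanouilidis (2027) surveys the area.

**With-replacement SGD as a benchmark.** For $T\gtrsim\kappa^2$, SGD has expected squared error $\widetilde O(\mathcal E_{\rm SGD})$, where
$$\mathcal E_{\rm SGD}:=\frac{G^2}{\mu^2T}.$$
Quadratic examples show that the condition on $T$ is needed, and that the rate is sharp when $D^2\ge\mathcal E_{\rm SGD}$. See Propositions 4.3 and 4.4 of Anonymous (2027) and their proofs. Assumption 2.2 therefore does not change this benchmark.

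**Origins of the techniques.** The upper bound combines the permutation swap with three known tools:

- high-order derivatives with respect to data weights, as in the infinitesimal jackknife (Giordano et al., 2019);
- a radius that shrinks over time, as in the abstract Cauchy–Kovalevskaya theorem (Nirenberg, 1972; Nishida, 1977);
- uniform smoothness of $L^q$, as used for random matrix products by Huang et al. (2022).

The lower bound follows Anonymous (2027) in recording the visited components and amplifying along exponentially many branch coordinates. We replace their clock and bump functions by an analytic map and a positivity argument.

## 3 CONVERGENCE ABOVE THE THRESHOLD

### 3.1 Convergence of Random Reshuffling

For $\delta\in(0,1)$, let $\Lambda:=\log\big(T(e+\mu D/G)/\delta\big)$.

**Theorem 3.1 (RR upper bound).** *Let $n\ge2$ and $\Gamma\le n$, and let Assumptions 2.1 and 2.2 hold. Suppose*
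$$K\ge C\Lambda^4\max\{\kappa^2/n,\ K_{\rm reg},\ K_F\}.$$
*Then RR with $\eta=4\Lambda/(\mu T)$ satisfies, with probability at least $1-\delta$,*
$$\|x_T-x^*\|^2\le C\Lambda^6\,\frac{G^2}{\mu^2T}\,\min\Big\{1,\ \frac1K+\frac{\kappa^2}T+\kappa_F\Gamma\Big(\frac{K_F}K\Big)^3\Big\}.\tag{3}$$

The proof is in Appendices B and C, and Theorem C.1 covers general stepsizes. To obtain a bound in expectation, project $x_T$ onto the ball of radius $D$ around $x_0$ and take $\delta$ polynomially small.

The main task is to show that swapping two entries of the permutation moves the iterate by no more than a constant number of gradient steps would. A direct estimate loses a factor $e^{\eta nL}$. Strong convexity of $F$ does not immediately repair this, because the difference of the two runs has a sampling bias of its own.

We regard the iterate as a function of the permutation matrix and track its derivatives with respect to the matrix entries. The bias of the $m$-th derivative is controlled by the $(m+1)$-st. We allow the radius in our derivative bounds to shrink by a factor $e$ over the epoch, so the bound at order $m$ may grow by $e^m$. At $m\approx\eta nL$, this allowance absorbs the crude factor $e^{O(\eta nL)}$, and no higher derivative is needed. Hence $p\ge3\eta nL$ derivatives suffice, which gives the term $\kappa/p$.

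### 3.2 Comparison with SGD

The first branch of (3) is the SGD rate. Suppose the components are analytic, with no extra condition on the average, so that $p=\infty$ and $L_F=L$. If $n\gtrsim\kappa^3\max\{1,\Gamma\}$, the theorem applies from the first epoch on. For merely smooth components, about $\kappa$ epochs are needed in the same regime.

The second branch shows that RR can be strictly faster than SGD long before $K\approx\kappa$. Its dependence on $n$ and $K$ agrees with Corollary 3.5 of Li (2026), which assumes less smoothness but requires $K\gtrsim\kappa^2$.

## 4 SLOW CONVERGENCE BELOW THE THRESHOLD

### 4.1 Lower Bound for Random Reshuffling

Let $\Lambda':=\log(T+n/\Gamma)$.

**Theorem 4.1 (RR lower bound).** *Let $n$ be even, $G\ge LD$ and $\Gamma\le n$. Suppose that one of the following holds:*

- *(a) $p<\infty$ and $K\le c\,\kappa/(p\Lambda')$;*
- *(b) $\Gamma\ge1$ and $K\le c\,\kappa\sqrt{\Gamma/n}/\Lambda'$.*

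*Then there is an instance of dimension $2^{n+1}+n+2$ that satisfies Assumptions 2.1 and 2.2 with $L_F=\mu$ and has the following property. For every constant stepsize $\eta>0$ and every sequence of epoch permutations,*
$$\|x_T-x^*\|^2\ge\frac1{625}\min\Big\{D^2,\ \frac{G^2}{\mu^2n}\Big\}.$$

The proof is in Appendix D. Within each case, the instance does not depend on $K$. It also belongs to the class for every larger $L_F$. Part (a) depends on $R$ only through $\Lambda'$, so it applies even when the derivatives of $g_i$ of orders $2$ through $p$ are polynomially small.

### 4.2 Comparison with SGD

Below $K_{\rm reg}$, Theorem 4.1 makes RR worse than the SGD benchmark by a factor of order $\min\{K,D^2/\mathcal E_{\rm SGD}\}$. The restriction $\Gamma\ge1$ in part (b) loses nothing relevant, because for $\Gamma<1$ we have $\kappa\sqrt{\Gamma/n}\le\max\{1,\kappa^2/n\}$.

In the regime $T\gtrsim\kappa^2$ where SGD converges, the thresholds in Theorems 3.1 and 4.1 therefore match up to logarithms whenever $K_F\le K_{\rm reg}$. This holds if $\kappa_F\le K_{\rm reg}$. It also holds for every $L_F$ if $p\le(n/\Gamma)^{1/3}$.

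**Corollary 4.2 (Phase transition).** *Let $n$ be even, $G=LD$, $R=2D$ and $L_F=\mu$. Put $S:=\min\{K,T/\kappa^2\}$ and suppose $S\ge C\Lambda^4$.*

1. *If $K\le c\kappa/(p\Lambda')$, then on some instance RR has squared error at least $S\,\mathcal E_{\rm SGD}/625$ for every constant stepsize.*
2. *If $K\ge C\Lambda^4\kappa/p$, then on every instance RR with the stepsize of Theorem 3.1 has squared error $O(\Lambda^6\mathcal E_{\rm SGD}/S)$ with probability at least $1-\delta$.*

*Proof.* Here $\Gamma=\kappa_F=1$ and $\min\{D^2,G^2/(\mu^2n)\}=S\,\mathcal E_{\rm SGD}$, so part 1 is Theorem 4.1(a). For part 2, both $\kappa/\sqrt n$ and $K_F$ are at most $\max\{1,\kappa^2/n\}=K/S$, so Theorem 3.1 applies. Each of the three summands in (3) is at most $1/S$. ∎

For $p=\infty$, only the second alternative occurs.

## 5 CONCLUSION

In the regimes where our bounds match, $p$ controlled derivatives lower the number of epochs RR needs from $\kappa$ to $\kappa/p$, until the radius of analyticity becomes the limit. For analytic components with $\Gamma$ and $\kappa_F$ of order one, the range of epochs in which RR loses to SGD disappears, up to logarithmic factors.

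Three questions remain. We have no lower bound matching $K_F$. We have not proved that SGD's own requirement $K\gtrsim\kappa^2/n$ is necessary for RR under Assumption 2.2. Finally, our hard instance has exponential dimension, and the thresholds may be lower in polynomial dimension.

## A OVERVIEW OF THE PROOFS

Appendix B proves a moment inequality for one step of RR (Lemma B.1) and uses it to establish stability over one epoch (Proposition B.2). Appendix C derives Theorem 3.1 from these two results. Appendix D proves Theorem 4.1 and can be read independently.

In Appendices B and C we translate so that $x^*=0$. We repeatedly use that, for $\eta\le1/L$, the map $x\mapsto x-\eta g(x)$ is $(1-\eta\mu)$-Lipschitz.

## B STABILITY WITHIN AN EPOCH

### B.1 A Swap Inequality

Fix $q\ge2$. For a finite array $X=(X_I)_I$ of vectors in $\mathbb R^d$, put $\|X\|:=(\sum_I\|X_I\|^q)^{1/q}$. For a random array, put $\|X\|_q:=(\mathbb E\|X\|^q)^{1/q}$. A single vector is an array with one entry.

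Let $\sigma$ be the permutation of the current epoch, and fix $0\le t<n$. Let $\sigma^j$ be $\sigma$ with positions $j$ and $t+1$ exchanged. A superscript $j$ on any quantity means that it is evaluated at $\sigma^j$, with earlier epochs unchanged.

**Lemma B.1.** *Let $Z,\phi_1,\dots,\phi_n$ be arrays of the same shape that depend on $\sigma$ and on earlier epochs, with $\sum_i\phi_i=0$. Suppose that for all $j\in[n]$,*
$$\|Z^j-Z\|_q\le\alpha,\qquad\|\phi^j_{\sigma(j)}-\phi_{\sigma(j)}\|_q\le\beta,\qquad\|\phi_{\sigma(t+1)}\|_q\le b.$$
*Then*
$$\|Z+\phi_{\sigma(t+1)}\|_q^2\le(\|Z\|_q+\beta)^2+2q\alpha b+qb^2.$$

*Proof.* Put $u:=\|Z\|_q$ and $\phi:=\phi_{\sigma(t+1)}$. The case $u=0$ is immediate, so let $u>0$.

Define $J(X)_I:=\|X_I\|^{q-2}X_I$. The function $N(X):=\|X\|_q^q$ has derivative $N'(X)[Y]=q\,\mathbb E\langle J(X),Y\rangle$. Hölder's inequality gives
$$|N'(X)[Y]|\le q\|X\|_q^{q-1}\|Y\|_q,\qquad|N''(X)[Y,Y']|\le q(q-1)\|X\|_q^{q-2}\|Y\|_q\|Y'\|_q.\tag{4}$$
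Since $v\mapsto v^{2/q}$ is concave, the second derivative of $\lambda\mapsto\|Z+\lambda\phi\|_q^2$ is at most $2(q-1)b^2$. If the line passes through zero, this function is an explicit quadratic and the same bound holds. Thus
$$\|Z+\phi\|_q^2\le u^2+2u^{2-q}\,\mathbb E\langle J(Z),\phi\rangle+(q-1)b^2.$$

Each $\sigma^j$ is uniform and satisfies $\sigma^j(t+1)=\sigma(j)$. Hence $(Z^j,\phi^j_{\sigma(j)})$ has the same law as $(Z,\phi)$. Also $\sum_j\langle J(Z),\phi_{\sigma(j)}\rangle=0$. Therefore
$$\mathbb E\langle J(Z),\phi\rangle=\frac1n\sum_j\Big(\mathbb E\langle J(Z),\phi^j_{\sigma(j)}-\phi_{\sigma(j)}\rangle+\mathbb E\langle J(Z^j)-J(Z),\phi^j_{\sigma(j)}\rangle\Big).$$
The segment from $Z$ to $Z^j$ lies in the $\|\cdot\|_q$-ball of radius $u$. By (4), each summand is at most $u^{q-1}\beta+(q-1)u^{q-2}\alpha b$. Substituting this proves the lemma. ∎

### B.2 The Stability Estimate

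In this subsection, $x_0,\dots,x_n$ are the iterates of a single epoch with a fixed starting point.

**Proposition B.2.** *Let Assumptions 2.1 and 2.2 hold, let $q\ge\max\{2,\log_2n\}$, and suppose*
$$3\eta nL\le p,\qquad q\,\eta L\,(1+\eta nL)\big(1+\Gamma(1+\eta nL_F)\big)\le10^{-11}.\tag{5}$$
*Let $r_0,\dots,r_n\in[G/L,\,D+G/L]$ satisfy $r_{t+1}\ge e^{-\eta\mu/4}r_t$, and let the epoch start at a point with $\|x_0\|\le2r_0$.*

*Then there are events $\mathcal S_0\supseteq\dots\supseteq\mathcal S_n$, with $\mathcal S_0$ certain and $\mathbb P(\mathcal S_n^c)\le n^22^{-q}$, such that for $t<n$ we have on $\mathcal S_t$*
$$\|x_t\|\le11r_t,\qquad\max_j\|x_t^j-x_t\|\le C\eta Lr_t.$$

*Proof.* **Derivatives with respect to the weights.** For $W\in\mathbb R^{n\times n}$, define $x_0(W):=x_0$ and
$$x_{t+1}(W):=x_t(W)-\eta\sum_iW_{t+1,i}\,g_i(x_t(W)).$$
Then $x_t$ is $C^p$ and depends only on the first $t$ rows of $W$. RR corresponds to the permutation matrix $W_\sigma$. Let $\mathcal W$ be the set of row-stochastic matrices, equipped with the entrywise $\ell^1$ distance. The first $t$ rows of $W_\sigma$ and $W_{\sigma^j}$ are at distance at most $2$.

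For an $\mathbb R^d$-valued function $h(W)$, define $[h]_0:=h$ and
$$[h]_m:=\frac1{m!}\big(\partial_{I_1}\cdots\partial_{I_m}h\big)_{I\in([n]^2)^m}.$$
Differentiating the recursion gives
$$[x_{t+1}]_m=[x_t]_m-\eta\sum_iW_{t+1,i}[g_i\circ x_t]_m+U_{t,m},\tag{6}$$
with $U_{t,0}=0$. For $m\ge1$, the array $U_{t,m}$ is supported on tuples having exactly one index in row $t+1$. If that index is $(t+1,i)$, the entry equals $-\eta/m$ times the entry of $[g_i\circ x_t]_{m-1}$ at the other indices. Since $n^{1/q}\le2$,
$$\|U_{t,m}\|\le2\eta\max_i\|[g_i\circ x_t]_{m-1}\|.\tag{7}$$
The other terms on the right of (6) vanish on these tuples. Consequently $\|U_{t,m}\|^q$ simply adds to the $q$-th power of the norm of their sum.

**Envelopes.** Put $\bar m:=\max\{m,1\}$ and
$$P:=\max\{2,\lceil3\eta nL\rceil\},\qquad\rho:=10^4q(1+\eta nL),\qquad\gamma_t:=4400\,\rho\,\eta L\,r_t.$$
Define
$$a_{t,0}:=4e^{t/n}r_t,\qquad a_{t,m}:=\frac{\gamma_t}{m^2\,(\rho e^{1-t/n})^m}\quad(m\ge1).$$
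Condition (5) gives $P\le\min\{p,n\}$ and $4400\rho\eta L\le1$. It also shows that $\epsilon:=16\max_t\gamma_t/R$ satisfies $\epsilon(1+\eta nL_F)\le1/100$. Direct substitution yields
$$a_{t+1,m}\ge e^{\bar m/n-\eta\mu/4}a_{t,m},\qquad(m+1)a_{t,m+1}\le\frac{\bar m}\rho a_{t,m},\qquad\eta L\,a_{t,m}\le\frac{a_{t,m+1}}{400}.\tag{8}$$

Let $\Theta_t(W)$ be the least $\theta\ge1$ such that
$$\|[x_{t'}]_m(W)\|\le\theta^{\bar m}a_{t',m}\qquad\text{for all }t'\le t\text{ and }0\le m<P.$$
This function is locally Lipschitz in $W$ and nondecreasing in $t$, and $\Theta_0=1$. We take $\mathcal S_t:=\{\Theta_t(W_\sigma)=1\}$.

**Composition.** Let $1\le m\le P$ and $\theta\ge1$. Suppose $\|[x_t]_l\|\le\theta^{\bar l}a_{t,l}$ for $0\le l\le m$. By the chain rule, $[g_i\circ x_t]_m$ is the symmetrization of
$$\sum_{k=1}^m\ \sum_{\substack{m_1+\dots+m_k=m\\m_1,\dots,m_k\ge1}}\frac1{k!}\nabla^kg_i(x_t)\big([x_t]_{m_1},\dots,[x_t]_{m_k}\big).$$
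Symmetrization does not increase the norm. For $k\ge2$, each term has norm at most $LR^{1-k}\prod_l\|[x_t]_{m_l}\|$.

We have $\sum_{l=1}^{m-1}l^{-2}(m-l)^{-2}\le8m^{-2}$. By induction, the sum of $\prod_lm_l^{-2}$ over compositions of $m$ into $k$ parts is at most $8^{k-1}m^{-2}$. So the terms with $k\ge2$ contribute at most
$$L\theta^ma_{t,m}\sum_{k\ge2}(8\gamma_t/R)^{k-1}\le\epsilon L\theta^ma_{t,m}.$$
The same argument applies to $g$, with $L_F$ in place of $L$. We obtain
$$\|[g_i\circ x_t]_m\|\le2L\theta^{\bar m}a_{t,m},\qquad\big\|[g\circ x_t]_m-\nabla g(x_t)[x_t]_m\big\|\le\epsilon L_F\theta^ma_{t,m}.\tag{9}$$
The first inequality also holds for $m=0$, because $\|g_i(x_t)\|\le G+L\|x_t\|$. Combining it with (7) and (8) gives
$$\|U_{t,m}\|\le\theta^ma_{t,m}/100.\tag{10}$$

**A deterministic bound at the top order.** Let $W\in\mathcal W$ and $\theta:=\Theta_t(W)$. We claim that
$$\|[x_{t'}]_P\|\le\theta^Pa_{t',P}\qquad(t'\le t).\tag{11}$$
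The left side is zero at $t'=0$. If (11) holds at some $t'<t$, then (6), (9) and (10) give
$$\|[x_{t'+1}]_P\|\le\theta^Pa_{t',P}\big((1+2\eta L)^q+100^{-q}\big)^{1/q}\le\theta^Pa_{t',P}\,e^{2\eta L+1/(2n)}.$$
The choice of $P$ ensures $2\eta L+1/(2n)\le P/n-\eta\mu/4$. So (8) completes the induction.

**Lipschitz estimates.** For any entry $I$ of $W$, the array $\partial_I[h]_m$ is $m+1$ times a slice of $[h]_{m+1}$. Let $W\in\mathcal W$, $\theta=\Theta_t(W)$, $t'\le t$ and $0\le m<P$. By (8), (9) and (11),
$$\|\partial_I[x_{t'}]_m\|\le\theta^{m+1}\frac{\bar m}\rho a_{t',m},\qquad\|\partial_I[g_i\circ x_{t'}]_m\|\le2L\,\theta^{m+1}\frac{\bar m}\rho a_{t',m}.\tag{12}$$

The function $\Theta_t$ is the maximum of $1$ and the finitely many functions $(\|[x_{t'}]_m\|/a_{t',m})^{1/\bar m}$. Along a unit-speed segment in $\mathcal W$, its derivative agrees almost everywhere with that of a function attaining the maximum. By (12), this derivative is at most $\theta^2/\rho$ in absolute value. In particular,
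$$|\dot\Theta_t|\le4/\rho\qquad\text{almost everywhere on }\{\Theta_t\le2\}.\tag{13}$$

**Moment bounds at the lower orders.** Fix $0\le m<P$ and define the cutoff
$$\chi_t:=\max\{0,\ 1-\bar m(\Theta_t-1)\}.$$
It is nonincreasing in $t$. Where $\chi_t>0$, we have $\Theta_t\le2$ and $\Theta_t^{\bar m}\le e$. We prove by induction that, at $W=W_\sigma$,
$$\|\chi_t[x_t]_m\|_q\le\tfrac12a_{t,m}\qquad\text{and}\qquad\|\chi_t[x_{t+1}]_m\|_q\le\tfrac12a_{t+1,m}.\tag{14}$$
The first inequality holds at $t=0$, and the second at time $t$ implies the first at time $t+1$. It remains to derive the second from the first.

Write $a:=a_{t,m}$ and define
$$X:=\chi_t[x_t]_m,\qquad Y_i:=\chi_t[g_i\circ x_t]_m,\qquad\bar Y:=\frac1n\sum_iY_i.$$
By (9), $\|Y_i\|\le2eLa$. By (12), (13) and the product rule, $X$ is Lipschitz on $\mathcal W$ with constant $(4e+2e)\bar ma/\rho\le17\bar ma/\rho$. Likewise, $Y_i$ is Lipschitz with constant $34L\bar ma/\rho$.

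Lemma B.1 therefore applies to $Z:=X-\eta\bar Y$ and $\phi_i:=-\eta(Y_i-\bar Y)$, with
$$\alpha=35\,\bar ma/\rho,\qquad\beta=136\,\eta L\,\bar ma/\rho,\qquad b=11\,\eta La.$$
Contraction of the full gradient step, together with (9) when $m\ge1$, gives
$$\|Z\|_q\le(1-\eta\mu)\frac a2+e\,\epsilon\,\eta L_Fa.$$
Now use $\epsilon\eta L_F\le1/(100n)$, $q\eta L/\rho\le10^{-4}/n$ and $\rho\eta L\le1/4400$. These give
$$\|Z\|_q+\beta\le\frac a2\Big(1-\eta\mu+\frac{\bar m}{10n}\Big),\qquad2q\alpha b+qb^2\le\frac{a^2}4\cdot\frac{\bar m}{3n}.$$
Since $\eta\mu\le1/100$, the lemma yields
$$\|Z+\phi_{\sigma(t+1)}\|_q\le\tfrac12a\,e^{-\eta\mu+\bar m/(2n)}.$$

By (6), $\chi_t[x_{t+1}]_m=Z+\phi_{\sigma(t+1)}+\chi_tU_{t,m}$, and the last term has support disjoint from the others. By (10), its norm is at most $ea/100$, which is less than half of the bound just obtained. Including it multiplies that bound by at most $(1+2^{-q})^{1/q}\le e^{1/(2n)}$. The first inequality in (8) now gives (14).

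**Conclusion.** On $\mathcal S_t\setminus\mathcal S_{t+1}$, all cutoffs at time $t$ equal $1$, and $\|[x_{t+1}]_m\|>a_{t+1,m}$ for some $m<P$. By (14) and Markov's inequality, this event has probability at most $P2^{-q}$. Summing over $t$ gives $\mathbb P(\mathcal S_n^c)\le n^22^{-q}$.

On $\mathcal S_t$ we have $\|x_t\|\le a_{t,0}\le11r_t$. Move the first $t$ rows along the segment from $W_\sigma$ to $W_{\sigma^j}$, which has length at most $2$. By (13), $\Theta_t\le1+8/\rho<2$ on this segment. Hence $\|x_t^j-x_t\|\le4a_{t,1}\le C\eta Lr_t$. ∎

## C UPPER BOUND

**Theorem C.1 (General stepsizes).** *Let $n\ge2$, and let Assumptions 2.1 and 2.2 hold. Put*
$$s:=\log_2(8K/\delta),\qquad q:=2\log_2n+s\log_2\frac1{\eta\mu}.$$
*Suppose that $s\eta L\kappa\le c$ and that (5) holds. Then, with probability at least $1-\delta$,*
$$\|x_T-x^*\|^2\le CD^2e^{-\eta\mu T/2}+C\min\Big\{\frac{s\eta G^2}\mu,\ \ s\eta^2nG^2+(s\kappa\eta G)^2+\Big(\frac{s\kappa_F\eta^2nG^2}R\Big)^2\Big\}.$$

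*Proof.* **Good events.** Let $r_\tau:=De^{-\eta\mu\tau/4}+G/L$. Proposition B.2 applies, conditionally on the past, to every epoch that starts at a time $kn$ with $\|x_{kn}\|\le2r_{kn}$. Its failure probability is at most $n^22^{-q}=(\eta\mu)^s$.

For $\tau=kn+t$ with $0\le t<n$, let $\mathcal G_\tau$ be the event that

- $\|x_{ln}\|\le2r_{ln}$ for all $l\le k$;
- $\mathcal S_n$ held in each completed epoch;
- $\mathcal S_t$ holds in the current epoch.

These events decrease with $\tau$. Write $1_\tau$ for the indicator of $\mathcal G_\tau$.

A swap in the current epoch changes $1_\tau$ with probability at most $2(\eta\mu)^s$. So if a vector $V$ satisfies $\|V\|\le M$ and $\|V^j-V\|\le M'$ on $\mathcal G_\tau$, then
$$\|(1_\tau V)^j-1_\tau V\|_s\le M'+2\eta\mu M.\tag{15}$$

**A linear reference process.** Let $H:=\nabla^2F(0)$ and $B:=I-\eta H$. We treat the two branches of the minimum together, using a switch $\iota\in\{0,1\}$. Define
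$$y_0:=0,\qquad y_{\tau+1}:=By_\tau-\iota\,\eta\,g_{i_{\tau+1}}(0).$$
We always have $\|y_\tau\|\le G/\mu\le\kappa r_\tau$ and $\|y^j_\tau-y_\tau\|\le2\eta G$. We claim that
$$Y:=\max_\tau\|y_\tau\|_{2s}\le C\iota\,\eta G\sqrt{sn}.\tag{16}$$

This is clear for $\iota=0$. For $\iota=1$, put $\Sigma_\tau:=\sum_{j\le\tau}g_{i_j}(0)$. Summation by parts gives
$$y_\tau=-\eta\Sigma_\tau+\eta\sum_{j<\tau}(I-B)B^{\tau-1-j}\Sigma_j.$$
Work in an orthonormal eigenbasis of $H$. In each coordinate, the coefficients of the $\Sigma_j$ have total absolute value at most $2\eta$.

Completed epochs contribute zero to $\Sigma_j$. Thus a coordinate of $\Sigma_j$ has the form $\sum_iv_i(1_{i\in S}-|S|/n)$, where $v_i$ is that coordinate of $g_i(0)$ and $S$ is a uniform subset of fixed size. The indicators $1_{i\in S}$ are negatively associated (Joag-Dev & Proschan, 1983). For coefficients of one sign, the moment generating function is therefore at most that of the corresponding independent sum.

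Split the coefficients by sign and apply Hoeffding's lemma. This bounds the $L^{2s}$ norm of the coordinate by $C(s\sum_iv_i^2)^{1/2}$. By Minkowski's inequality, $\|y_\tau\|_{2s}^2$ is at most the sum of the squared $L^{2s}$ norms of the coordinates of $y_\tau$. This proves (16).

**One step.** Put $\Delta_\tau:=x_\tau-y_\tau$ and $\xi_i:=g_i-g$. Each $\xi_i$ is $2L$-Lipschitz, and
$$\Delta_{\tau+1}=V_\tau-\eta\big(\xi_{i_{\tau+1}}(x_\tau)-\iota\,\xi_{i_{\tau+1}}(0)\big),\qquad V_\tau:=x_\tau-\eta g(x_\tau)-By_\tau.$$
Assumption 2.2 gives $\|g(y)-Hy\|\le L_F\|y\|^2/R$. Hence
$$\|V_\tau\|\le(1-\eta\mu)\|\Delta_\tau\|+\eta L_F\|y_\tau\|^2/R.$$
Let $u_0:=\|x_0\|$ and $u_{\tau+1}:=\|1_\tau\Delta_{\tau+1}\|_s$, so that $\|1_\tau\Delta_\tau\|_s\le u_\tau$.

Apply Lemma B.1 with exponent $s$ to
$$Z:=1_\tau V_\tau,\qquad\phi_i:=-\eta1_\tau\big(\xi_i(x_\tau)-\iota\xi_i(0)\big).$$
By Proposition B.2 and the argument for (15), we may take
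$$\alpha=C\eta Lr_\tau,\qquad\beta=C\eta^2L^2r_\tau,\qquad b=\min\big\{C\eta Lr_\tau,\ 2\eta L(u_\tau+Y)+(1-\iota)\eta G\big\}.$$

**The first branch.** Let $\iota=0$. Then $\|Z\|_s\le\min\{(1-\eta\mu)u_\tau,\,11r_\tau\}$, and the lemma gives
$$u_{\tau+1}^2\le(1-\eta\mu)u_\tau^2+Cs\eta^2\big(L^2D^2e^{-\eta\mu\tau/2}+G^2\big).$$
For small $c$ we have $Cs\eta^2L^2\le\eta\mu/2$. Induction then yields
$$u_\tau^2\le D^2e^{-\eta\mu\tau/2}+Cs\eta G^2/\mu\le r_\tau^2.\tag{17}$$
By Markov's inequality, the probability that $\mathcal G_{kn-1}$ holds and $\|x_{kn}\|>2r_{kn}$ is at most $2^{-s}$. Adding the failure probabilities from Proposition B.2, we get $\mathbb P(\mathcal G_{T-1}^c)\le2K2^{-s}$.

**The second branch.** Let $\iota=1$. By convexity of the square,
$$(\|Z\|_s+\beta)^2\le(1-\eta\mu)u_\tau^2+\eta\mu\big(\kappa_FY^2/R+C\kappa\eta Lr_\tau\big)^2.$$
Young's inequality gives
$$2s\alpha b+sb^2\le Cs\eta^2L^2r_\tau(u_\tau+Y)\le\tfrac14\eta\mu u_\tau^2+\eta\mu Y^2+C\eta\mu(s\kappa\eta Lr_\tau)^2.$$
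Moreover, $s\kappa\eta Lr_\tau\le De^{-\eta\mu\tau/4}+s\kappa\eta G$. The resulting recursion has contraction factor $1-3\eta\mu/4$, and unrolling it gives
$$u_T^2\le C\big(D^2e^{-\eta\mu T/2}+Y^2+(s\kappa\eta G)^2+\kappa_F^2Y^4/R^2\big).\tag{18}$$

In either branch, $\|1_{T-1}x_T\|_s\le u_T+Y$. Take the smaller of the bounds supplied by (16)–(18) and apply Markov's inequality once more. The total failure probability is at most $(2K+1)2^{-s}\le\delta$. ∎

**Proof of Theorem 3.1.** For $\eta=4\Lambda/(\mu T)$, we have $s=O(\Lambda)$ and $q=O(\Lambda^2)$. The conditions $3\eta nL\le p$ and $s\eta L\kappa\le c$ follow from $K\ge C\Lambda^4\max\{\kappa/p,\kappa^2/n\}$.

Expand the product in (5), using $\Gamma\le n$ and $\kappa_F\le\kappa$. It is at most a universal constant times
$$\Lambda^4\frac{\kappa^2}{T}+\Lambda^2\Big(\frac{\Lambda K_{\rm reg}}K+\Big(\frac{\Lambda K_{\rm reg}}K\Big)^2+\Big(\frac{\Lambda K_F}K\Big)^3\Big).$$
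The hypothesis on $K$ makes this as small as required, so Theorem C.1 applies.

Finally, $D^2e^{-2\Lambda}\le G^2/(\mu^2T^2)$. Since $G/(\mu R)\le\kappa\Gamma$, we also have
$$\frac{\kappa_F^2G^2}{\mu^2R^2nK^3}\le\kappa_F\Gamma\Big(\frac{K_F}K\Big)^3.$$
Substituting $\eta$ into Theorem C.1 now gives (3). ∎

## D LOWER BOUND

We prove Theorem 4.1. Either hypothesis forces $\kappa\ge1/c$, so we may assume $\kappa\ge10^5$. Since $G\ge LD$, we have $G/(LR)\le\Gamma\le2G/(LR)$.

Set $\ell:=10^{-4}L$, and choose a scale $h$ and an amplitude $\varepsilon$ according to the case:
$$\text{(a)}\quad h:=\frac G{nL},\ \ \varepsilon:=\frac{(1+8R/h)^{1-p}}{128n};\qquad\qquad\text{(b)}\quad h:=8R,\ \ \varepsilon:=\frac1{128n}.$$
In both cases,
$$\frac G{nL}\le h\le\frac{16G}L,\qquad\varepsilon\Big(\frac{8R}h\Big)^{m-1}\le\frac1{128n}\quad(1\le m\le p).\tag{19}$$

### D.1 Construction

The variable is $x=(u,v,y,z,w)$, where $u,v\in\mathbb R$ and $y\in\mathbb R^n$. The vectors $z$ and $w$ have one coordinate for each $b\in\{\pm1\}^n$. The block $y$ records the visited components, $z$ is amplified by the unvisited ones, and $w$ stores the result.

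Let $a_i:=e_i-\mathbf 1/n$ and $\bar b:=\frac1n\sum_jb_j$. Define
$$\Psi_b(y):=\prod_{j=1}^n\sin\Big(\frac\pi4+\frac{b_j}2\tanh\frac{y_j}h\Big),\qquad Q(y,z):=\varepsilon\mu h^2\,\frac{\|y\|^2}{h^2+\|y\|^2}\,\frac{\langle z,\Psi(y)\rangle}{\sqrt{h^2+\|z\|^2}}.$$
Every $\Psi_b(y)$ is positive, and the numbers $\Psi_b(y)^2$ form a product probability distribution on $\{\pm1\}^n$. Under this distribution,
$$\mathbb E\,b_j=\sin\tanh(y_j/h).\tag{20}$$

The components are
$$\begin{aligned}f_i(x):={}&\frac\mu2u^2+\frac L2v^2+\mu\big(\|y\|^2+\|z\|^2+\|w\|^2\big)-\frac\mu2\langle z,w\rangle-Q(y,z)\\&-G\langle a_i,y\rangle+\frac\ell2\sum_b(b_i-\bar b)z_b^2.\end{aligned}$$
The second line averages to zero over $i$. The initial point is $x_0:=(D/\sqrt2,D/\sqrt2,0,0,0)$.

### D.2 Verification of the Assumptions

Fix a real point $(y,z)$ and a real unit direction $(y',z')$. For complex $|\zeta|\le h/4$, put $(\tilde y,\tilde z):=(y,z)+\zeta(y',z')$. Extend $Q$ by replacing each squared norm with the sum of the squared coordinates. With $\|\cdot\|$ denoting the Hermitian norm,
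$$\operatorname{Re}\Big(h^2+\sum_b\tilde z_b^2\Big)=h^2+\|\tilde z\|^2-2\|\operatorname{Im}\tilde z\|^2>\|\tilde z\|^2,$$
and the same inequality holds for $\tilde y$. So the extension is holomorphic in $\zeta$, and $|Q|\le\varepsilon\mu h^2\|\Psi(\tilde y)\|$.

Let $\vartheta_j:=\pi/4+\frac12\tanh(\tilde y_j/h)$. On the strip $|\operatorname{Im}|\le1/4$ we have $|\tanh'|\le2$, so $|\operatorname{Im}\vartheta_j|\le|\operatorname{Im}\tilde y_j|/h$. Hence
$$\|\Psi(\tilde y)\|^2=\prod_j\big(|\sin\vartheta_j|^2+|\cos\vartheta_j|^2\big)=\prod_j\cosh(2\operatorname{Im}\vartheta_j)\le e^{2\|\operatorname{Im}\tilde y\|^2/h^2}\le e^{1/8}.$$

Cauchy's estimate now bounds every $m$-th directional derivative of $Q$ by $2\varepsilon\mu h^2m!(4/h)^m$. The norm of a symmetric multilinear form on a real Hilbert space equals the supremum of its absolute value on diagonal unit arguments (Banach, 1938). So the same bound holds for $\|\nabla^mQ\|$. Using $m+1\le2^m$ and (19), we obtain
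$$\|\nabla Q\|\le8\varepsilon\mu h,\qquad\|\nabla^{m+1}Q\|\le64\varepsilon\mu\,m!\,(8/h)^{m-1}\le\frac\mu2\,m!\,R^{1-m}\quad(1\le m\le p).\tag{21}$$

On the block $(y,z,w)$, it follows that $\nabla^2F\succeq(2\mu-\mu/2-\mu/2)I=\mu I$ and $\|\nabla^2f_i\|\le3\mu+2\ell\le L$. Since $\nabla Q(0)=0$, we have $x^*=0$ and $\|\nabla f_i(0)\|=G\|a_i\|\le G$. This verifies Assumption 2.1. The only nonquadratic term is $Q$, so (21) verifies Assumption 2.2 with $L_F=\mu$.

### D.3 The Stepsize Regimes

Fix any sequence of permutations.

**Very small and very large stepsizes.** If $\eta<1/(2\mu T)$, Bernoulli's inequality gives $u_T\ge D/(2\sqrt2)$. If $\eta\ge2/L$, then $|v_T|\ge D/\sqrt2$. Either bound is sufficient.

From now on, let $1/(2\mu T)\le\eta<2/L$ and put $\nu:=1-2\eta\mu$. By (21),
$$\Big\|y_\tau-\eta G\sum_{j\le\tau}\nu^{\tau-j}a_{i_j}\Big\|\le8\varepsilon\mu h\,\eta\min\Big\{\tau,\frac1{2\eta\mu}\Big\}.\tag{22}$$

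**Large stepsizes: $\nu^n\le1/3$.** Let $\pi\in\mathbb R^n$ be the vector $(1,\nu,\dots,\nu^{n-1})$ with its mean subtracted from every coordinate. At $\tau=T$, epoch $k$ contributes to the sum in (22) a coordinate permutation of $\nu^{n(K-k)}\pi$. The sum therefore has norm at least
$$\|\pi\|\Big(1-\sum_{k\ge1}3^{-k}\Big)=\frac{\|\pi\|}2.$$
Pair $\pi$ with the vector whose first $n/2$ entries are $+1$ and whose other entries are $-1$. This gives
$$\|\pi\|\ge\frac{(1-\nu^{n/2})^2}{(1-\nu)\sqrt n}\ge\frac1{12\eta\mu\sqrt n}.$$
By (19) and (22),
$$\|y_T\|\ge\frac G{24\mu\sqrt n}-4\varepsilon h\ge\frac G{25\mu\sqrt n}.$$

**Moderate stepsizes: $\nu^n>1/3$.** In this regime $\eta\mu n<2/3$. We show that $\|x_T\|>D$.

*Positivity.* On component $i$, the updates of $z$ and $w$ are
$$\begin{aligned}z_b^+&=\big(1-2\eta\mu-\eta\lambda-\eta\ell(b_i-\bar b)\big)z_b+\frac{\eta\mu}2w_b+\frac{\|y\|^2}{h^2+\|y\|^2}\,\frac{\eta\varepsilon\mu h^2\,\Psi_b(y)}{\sqrt{h^2+\|z\|^2}},\\w^+&=\nu w+\frac{\eta\mu}2z,\end{aligned}\tag{23}$$
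where $\lambda:=Q/(h^2+\|z\|^2)$ satisfies $|\lambda|\le\mu$. The coefficient of $z_b$ is at least
$$m_{b,i}:=1-3\eta\mu-\eta\ell(b_i-\bar b),\qquad\text{and}\qquad|m_{b,i}-1|\le3\eta\ell\le\tfrac12.$$
Hence all coordinates of $z$ and $w$ remain nonnegative. We may therefore drop terms from (23) when proving lower bounds.

*Recording the first half of the first epoch.* Let $S$ be the set of the first $n/2$ indices used. At time $n/2$, the error in (22) is at most $\eta G/100$. Coordinate $j$ of the sum in (22) is at least $\nu^{n/2}-1/2$ for $j\in S$, and at most $-\nu^{n/2}/2$ for $j\notin S$. Since $\nu^{n/2}>3^{-1/2}$,
$$y_{n/2,j}\ge\frac{\eta G}{16}\quad(j\in S),\qquad y_{n/2,j}\le-\frac{\eta G}{16}\quad(j\notin S).$$

Put $\omega:=\min\{1,\eta G/(16h)\}$. By (19), $\omega\ge\eta L/256$. Draw $b$ from the distribution $\Psi_b(y_{n/2})^2$. By (20), $\mathbb Eb_j\ge\omega/2$ for $j\in S$ and $\mathbb Eb_j\le-\omega/2$ for $j\notin S$. Consequently,
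$$\mathbb E\sum_{i\notin S}(b_i-\bar b)=\frac12\,\mathbb E\Big(\sum_{i\notin S}b_i-\sum_{i\in S}b_i\Big)\le-\frac{n\omega}4.$$

*Amplification in the second half.* For $|t|\le1/2$ we have $\log(1-t)\ge-t-t^2$. Together with $\eta\ell\le0.0256\,\omega$, this gives
$$\mathbb E\sum_{i\notin S}\log m_{b,i}\ge\frac{\eta\ell n\omega}4-\frac32\eta\mu n-\frac92\eta^2\ell^2n\ge X-1,\qquad X:=\frac{\eta\ell n\omega}8.\tag{24}$$

At step $n/2+1$, keep only the last term of the $z$-update in (23). Its first factor is at least $\omega^2/2$, since $\|y_{n/2}\|\ge\omega h$. At the remaining steps of the epoch, keep only $m_{b,i}z_b$. The multiplier belonging to step $n/2+1$ is at most $2$, so inserting it costs at most a factor $2$. We obtain
$$z_{n,b}\ge\frac{\eta\varepsilon\mu h^2\omega^2}{4\sqrt{h^2+\|z_{n/2}\|^2}}\ \Psi_b(y_{n/2})\prod_{i\notin S}m_{b,i}.$$
By Jensen's inequality and (24), the vector with coordinates $\Psi_b(y_{n/2})\prod_{i\notin S}m_{b,i}$ has norm at least $e^{X-1}$. With $M:=\max\{\|z_{n/2}\|,\|z_n\|\}$, we conclude that
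$$1+\frac{M^2}{h^2}\ge\frac{\eta\mu\,\varepsilon\,\omega^2}{4e}\,e^X.\tag{25}$$

*Persistence.* By (23), $w_T\ge\frac{\eta\mu}2\nu^Tz_\tau$ coordinatewise for every $\tau<T$. Also $\|x_T\|\ge\|z_T\|$, which covers $\tau=T$. Hence
$$\|x_T\|\ge\frac{\eta\mu}2e^{-4\eta\mu T}M.$$

Suppose that $\|x_T\|\le D$. Since $D\le nh$ and $\eta\mu\ge1/(2T)$, we then have $M/h\le4nTe^{4\eta\mu T}$. Insert this in (25) and use $\omega\ge1/(512T)$. This gives
$$X\le8\eta\mu T+C\log(T/\varepsilon).$$
Dividing by $\eta\mu T\ge1/2$ yields
$$\frac{\kappa\,\omega}K\le C\log(T/\varepsilon).\tag{26}$$

In case (a), $\eta G/(16h)\ge\kappa/(32K)\ge1$, so $\omega=1$. The left side of (26) is then at least $p\Lambda'/c$. Since $8R/h\le16n/\Gamma$, the right side is at most $Cp\Lambda'$.

In case (b), $\eta G/(16h)\ge\kappa\Gamma/(512nK)$. Since $\Gamma\le n$, the left side of (26) is at least
$$\min\Big\{\frac\kappa K,\ \frac{\kappa^2\Gamma}{512nK^2}\Big\}\ge\min\Big\{\frac{\Lambda'}c,\ \frac{\Lambda'^2}{512c^2}\Big\},$$
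while the right side is at most $C\Lambda'$.

For sufficiently small $c$, both cases contradict (26). Thus $\|x_T\|>D$ in the moderate regime, which completes the proof of Theorem 4.1. ∎
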